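\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\Es}{\mathcal E^{\mathrm{set}}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stationary Inertial Proximal Incremental Aggregated Gradient Methods:\\ Optimal Last-Iterate Rates under H\"olderian Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much constant-coefficient inertia can speed up the Proximal Incremental Aggregated Gradient (PIAG) method on convex problems with bounded delays and H\"olderian growth of order $p>2$. Any number of heavy-ball and Nesterov terms is allowed, including infinitely many. For problems with a unique minimizer, the best order of a worst-case bound on the last-iterate objective error, valid for all $k$, is
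\[
k^{-\frac p{p-2}}\ \ (p<\tfrac52),\qquad
k^{-5}(\log k)^{-5/4}\ \ (p=\tfrac52),\qquad
k^{-\frac{p}{2(p-1)}\left(1+\sqrt{\frac{9p-10}{p-2}}\right)}\ \ (p>\tfrac52).
\]
Thus inertia can improve the order $k^{-p/(p-2)}$ of PIAG exactly when $p\ge5/2$. In that range an explicit method with heavy-tailed inertial weights attains the bound, with a slowdown linear in the maximal delay. If the memory is finite, as in the inertial PIAG method of Zhang, Peng, Zhang and Zhu, or if arbitrary solution sets are admitted, then $k^{-p/(p-2)}$ is optimal for every $p>2$.

\medskip\noindent\textbf{Keywords} lower bound $\cdot$ inertial method $\cdot$ H\"olderian growth $\cdot$ incremental aggregated gradient $\cdot$ Lyapunov function

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C60 $\cdot$ 65K05
\end{abstract}

\section{Introduction}
We study the convex program
\begin{equation}\label{problem}
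\text{minimize}_{x\in\mathbb R^d}\ \ \Phi(x)=F(x)+h(x),\qquad F=\sum_{n=1}^Nf_n,
\end{equation}
with smooth components $f_n$ and a regularizer $h$ that is handled through its proximal operator. In many instances $\Phi$ grows only like the $p$-th power of the distance to the solution set, for some $p>2$. Examples include $\ell_p$ regression on consistent data and convex polynomials with a degenerate minimizer.

\subsection{The iPIAG Method}
On an asynchronous parameter server, the master knows only the aggregate
\begin{equation}\label{aggregate}
g_k=\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n})
\end{equation}
of delayed gradients. PIAG \cite{AFJ,VGO} takes a proximal gradient step along $g_k$. Zhang, Peng, Zhang and Zhu \cite{ZPZZ} added a heavy-ball term and a Nesterov term, both with constant coefficients:
\begin{equation}\tag{iPIAG}
\begin{aligned}
y_{k+1}&=x_k+\eta_1(x_k-x_{k-1}),\\
z_{k+1}&=\prox_{\alpha h}(y_{k+1}-\alpha g_k),\\
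x_{k+1}&=z_{k+1}+\eta_2(z_{k+1}-z_k).
\end{aligned}
\end{equation}
They proved linear convergence under quadratic growth and left the analysis under other error bounds to future work.

Much more is now known about the case $p=2$. With condition number $Q$ and delays at most $\tau$, PIAG needs $O((\tau+1)Q\log(1/\varepsilon))$ iterations \cite{FJ}. For smooth strongly convex problems with a fixed positive delay, G\"urb\"uzbalaban et al.\ \cite{DREAM} showed that heavy ball and Nesterov's method lose the $\sqrt Q$ dependence, and that a constant extrapolation proportional to $\tau$ restores it.

For $p>2$ there is a gap. The proximal gradient method converges like $k^{-p/(p-2)}$ \cite{AB,BNPS}, and the same order is known for inertial forward--backward methods with finitely many terms \cite{LFP,JM}. Restarted accelerated methods, whose coefficients change with time, achieve $k^{-2p/(p-2)}$ \cite{NN,RdA}. The H\"olderian analysis of PIAG in \cite{ZDGP} covers orders $p\le2$. The closest lower bound we know is that of Arjevani and Shamir \cite{AS}: on smooth convex functions without a growth condition, stationary methods with a fixed number of stored points cannot improve the exponent in $1/k$.

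\subsection{Our Work and Contributions}
We ask how far the design of iPIAG can be pushed when $p>2$. We keep its constant coefficients and remove every restriction on their number, size and sign. Put $\rho_0(t)=(1+t)^{-p/(p-2)}$ and
\begin{equation}\label{rho}
\rho(t)=\begin{cases}
\rho_0(t),&2<p<5/2,\\
(1+t)^{-5}\log^{-5/4}(\ee+t),&p=5/2,\\
(1+t)^{-r},&p>5/2,
\end{cases}
\qquad r=\frac{p}{2(p-1)}\left(1+\sqrt{\frac{9p-10}{p-2}}\right).
\end{equation}
The following results concern the worst-case value of $\Phi(z_k)-\Phi^*$, for convex components, bounded delays and growth of order $p$ on the initial sublevel set.
\begin{itemize}
\item No choice of constant coefficients guarantees $o(\rho(k))$, even for scalar problems with a unique minimizer (Theorem~\ref{thm:lower}).
\item For $p\ge5/2$ and a unique minimizer, an explicit choice guarantees $O(\rho(k/(\tau+1)))$, with a constant independent of $\tau$ (Theorem~\ref{thm:upper}).
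\item With finite memory, or with arbitrary solution sets, no choice guarantees $o(\rho_0(k))$ (Theorem~\ref{thm:needed}). The order $\rho_0$ is attained by iPIAG with a suitable step size whenever $\eta_1,\eta_2\ge0$ and $\eta_1+\eta_2<1$ (Proposition~\ref{prop:ipiag}).
\end{itemize}

The exponent $r$ comes from two competing effects, which we describe informally. Suppose the inertial weights sum to one and decay like $i^{-2-\nu}$, with $0<\nu<1$. At time $k$ the early steps still exert a force $k^{-2-\nu}$, which keeps the error at $k^{-(2+\nu)p/(p-1)}$. On the other hand, an oscillation of small frequency $\omega$ is damped only at rate $\omega^{1+\nu}$. An oscillation of energy $\varepsilon$ can have frequency $\varepsilon^{(p-2)/(2p)}$, so this keeps the error at $k^{-2p/((1+\nu)(p-2))}$. The two errors agree when
\begin{equation}\label{nu}
(1+\nu)(2+\nu)=\frac{2(p-1)}{p-2}.
\end{equation}
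This equation has a root in $(0,1]$ exactly when $p\ge5/2$. The lower bound shows that no other weights, however irregular, escape this trade-off.

Section~\ref{sec:methods} defines the methods. Section~\ref{sec:rates} contains the assumptions, lemmas and main results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses the scope of the results.

\subsection*{Notations}
The solution set $\mathcal X$ of \eqref{problem} is assumed nonempty, and $\Phi^*$ is the optimal value. Norms are Euclidean, and $\prox_{\alpha h}(y)$ is the minimizer of $h+\frac1{2\alpha}\|\cdot-y\|^2$. We write $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>0\}$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. The letter $C$ denotes a positive constant that may change from line to line.

\section{Stationary Inertial Proximal Incremental Aggregated Gradient Methods}\label{sec:methods}
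Set $z_k=z_0$ for $k\le0$ and $v_k=z_k-z_{k-1}$. A \emph{stationary scheme} consists of a step size $\alpha>0$ and two arbitrary real sequences $(a_i)_{i\ge0}$ and $(b_i)_{i\ge0}$. With $g_k$ as in \eqref{aggregate}, it computes
\begin{equation}\label{scheme}
x_k=z_k+\sum_{i\ge0}b_iv_{k-i},\qquad
y_{k+1}=z_k+\sum_{i\ge0}a_iv_{k-i},\qquad
z_{k+1}=\prox_{\alpha h}(y_{k+1}-\alpha g_k).
\end{equation}
At each step the sums have finitely many nonzero terms. The scheme has \emph{finite memory} if $\sum a_it^i$ and $\sum b_it^i$ are rational functions of $t$. This covers finitely many inertial terms and finitely many exponentially weighted buffers. The optimality condition of the proximal step reads
\begin{equation}\label{G}
G_k:=(y_k-z_k)/\alpha=g_{k-1}+h'_k,\qquad h'_k\in\partial h(z_k),\quad k\ge1.
\end{equation}
The following are stationary schemes with finite memory:
\begin{enumerate}[(i)]
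\item PIAG, where all $a_i$ and $b_i$ vanish;
\item iPIAG, where $a_0=\eta_1+\eta_2+\eta_1\eta_2$, $a_1=-\eta_1\eta_2$, $b_0=\eta_2$, and the other coefficients vanish;
\item the multi-step inertial method of \cite{LFP} with constant parameters.
\end{enumerate}

We now construct the extremal scheme for $p\ge5/2$. Let $\nu\in(0,1]$ solve \eqref{nu}. Put $\chi(t)=1$ if $p>5/2$ and $\chi(t)=\log^{1/4}(\ee+t)$ if $p=5/2$. Then
\begin{equation}\label{balance}
r=\frac{(2+\nu)p}{p-1}=\frac{2p}{(1+\nu)(p-2)},\qquad \rho(t)=(1+t)^{-r}\chi(t)^{-5}.
\end{equation}
Define the kernel
\[
c(t)=\rho(t)^{1-1/p}=(1+t)^{-2-\nu}\chi(t)^{-3}.
\]
It is positive, decreasing and convex on $[0,\infty)$, and
\begin{equation}\label{kernel}
c(t)\le Cc(3t+1),\qquad \int_0^\Lambda t^2c(t)\,dt\asymp\Lambda^{1-\nu}\chi(\Lambda)\quad(\Lambda\ge1).
\end{equation}
Let $L$ and $\tau$ be the smoothness and delay bounds of Section~\ref{sec:assumptions}, and set
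\[
\ell=2(\tau+1),\quad c_i=\frac{c(i/\ell)}{\ell},\quad S=\sum_{i\ge1}c_i\le1,\quad
\kappa=\frac1{80L},\quad\vartheta=2+\frac1\ell,\quad\alpha=\frac{\vartheta\kappa}{\ell+S}.
\]
Starting from $u_k=z_0$ and $q_k=0$ for $k\le0$, the \emph{heavy-tailed PIAG method} computes, for $k\ge1$,
\begin{equation}\tag{PIAG-H}
\begin{aligned}
y_k&=u_{k-1}+\frac{\vartheta}{\ell+S}\Big(\ell q_{k-1}+\sum_{i\ge1}c_iq_{k-i}\Big),\\
x_k&=z_k=\prox_{\alpha h}(y_k-\alpha g_{k-1}),\\
q_k&=(z_k-u_{k-1})/\vartheta,\qquad u_k=u_{k-1}+q_k/\ell.
\end{aligned}
\end{equation}
Here $z_k=u_k+2q_k$ and $v_k=\vartheta q_k-2q_{k-1}$. Hence $q_k=\vartheta^{-1}\sum_{i\ge0}(2/\vartheta)^iv_{k-i}$, and PIAG-H is a stationary scheme with all $b_i=0$. By \eqref{G},
\begin{equation}\label{dynamics}
\ell(q_k-q_{k-1})+\sum_{i\ge1}c_i(q_k-q_{k-i})=-\kappa G_k.
\end{equation}

\begin{remark}
Three ingredients of PIAG-H and its analysis are borrowed. Averaging the proximal points, as $u_k$ does, follows Auslander and Teboulle \cite{AT}. Evaluating gradients ahead of a base sequence to offset delays is used in \cite{FHL,DREAM}. Energies that contain a weighted history go back to Dafermos \cite{D}.
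\end{remark}

\section{Optimal Convergence Rates of Stationary Schemes}\label{sec:rates}
\subsection{Assumptions}\label{sec:assumptions}
Fix $p>2$, $L>0$ and an integer $\tau\ge0$. The coefficients of a scheme may depend on these three numbers.
\begin{assumption}\label{a1}
Every $f_n$ is convex, $\nabla f_n$ is $L_n$-Lipschitz with $L_n>0$, and $\sum_nL_n\le L$.
\end{assumption}
\begin{assumption}\label{a2}
The function $h$ is proper, closed and convex.
\end{assumption}
\begin{assumption}\label{a3}
All delays $\tau_k^n$ lie in $\{0,\dots,\tau\}$.
\end{assumption}
\begin{assumption}\label{a4}
We have $\Phi(z_0)-\Phi^*\le1$, and $\Phi(x)-\Phi^*\ge\dist(x,\mathcal X)^p$ whenever $\Phi(x)\le\Phi(z_0)$.
\end{assumption}
\begin{assumption}\label{a5}
The solution set is a single point $x^*$.
\end{assumption}
Any other growth constant and bound on the initial gap reduce to Assumption~\ref{a4} by rescaling $x$ and $\Phi$, which changes only $L$. Growth is imposed on a sublevel set because a function with Lipschitz gradient cannot have global growth of order $p>2$.

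For a given scheme, let $\E_k$ be the supremum of $\Phi(z_k)-\Phi^*$ over all problems, starting points and delays satisfying Assumptions~\ref{a1}--\ref{a5}. Let $\Es_k\ge\E_k$ be the supremum under Assumptions~\ref{a1}--\ref{a4}.

\subsection{Key Lemmas and Main Results}
\subsubsection{Key Lemmas for the Lower Bounds}
Let $\bar\rho$ be either $\rho_0$ or $\rho$, so that $\bar\rho\le\rho_0$. In this part we fix a stationary scheme and derive consequences of the hypothesis
\begin{equation}\tag{H}\label{H}
\E_k=o(\bar\rho(k)).
\end{equation}
Constants in this part may depend on the scheme.

We use scalar problems with $F=0$ and $h=\phi$, where $\phi$ is convex, $\phi'$ is $L$-Lipschitz and $\min\phi=0$. Write $\xi_k=z_{k+1}$ and $\gamma_k=\phi'(\xi_k)$, and put
\[
\hat\xi(s)=\sum_{k\ge0}\xi_k\ee^{-sk},\qquad\hat\gamma(s)=\sum_{k\ge0}\gamma_k\ee^{-sk},\qquad\tilde s=1-\ee^{-s}.
\]
The scheme becomes $v_{k+1}=\sum_ia_iv_{k-i}-\alpha\gamma_k$. As formal power series in $\ee^{-s}$, this says
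\begin{equation}\label{transfer}
\hat\gamma=M\,(z_0-\tilde s\hat\xi),\qquad M=\frac1\alpha\Big(1-\sum_{i\ge0}a_i\ee^{-s(i+1)}\Big).
\end{equation}
The series $M$ does not depend on the problem. We read off its behaviour from one problem and test it on others.

\emph{The power problem.} Fix $x_\circ\in(0,1]$ with $p(p-1)x_\circ^{p-2}\le L$. Let $\phi_0(x)=|x|^p$ on $[-x_\circ,x_\circ]$, continued by its tangent lines, and let $z_0=x_\circ$. This problem satisfies all five assumptions. Moreover $\gamma_0>0$ and $|\phi_0'|\le p\phi_0^{1-1/p}$. So \eqref{H} gives
\begin{equation}\label{decay}
\xi_k=o\big(\bar\rho(k)^{1/p}\big),\qquad\gamma_k=o\big(\bar\rho(k)^{1-1/p}\big).
\end{equation}
Therefore
\begin{equation}\label{M}
M(s)=\frac{\hat\gamma(s)}{x_\circ-\tilde s\hat\xi(s)}
\end{equation}
extends $M$ to a nonzero meromorphic function on $\mathbb H$. With this extension, \eqref{transfer} holds on $\mathbb H$ for every scalar problem with bounded iterates. Put $K(s)=\tilde sM(s)$.

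\emph{The quadratic problems.} For $0<\lambda\le\lambda_0:=\min\{L,2\}$, let $\phi(x)=\lambda x^2/2$ and $z_0=(\lambda/2)^{1/(p-2)}$. All five assumptions hold, and $\phi(z_0)=(\lambda/2)^{p/(p-2)}$. The normalized iterates $\theta_k(\lambda)=\xi_k/z_0$ satisfy
\begin{equation}\label{quadratic}
\theta_k(\lambda)^2\le(2/\lambda)^{p/(p-2)}\E_{k+1},\qquad
\sum_{k\ge0}\theta_k(\lambda)\ee^{-sk}=\frac{M(s)}{K(s)+\lambda}.
\end{equation}
In particular, $M/(K+\lambda)$ is holomorphic on $\mathbb H$.

\begin{lemma}\label{lem:test}
Assume \eqref{H}. Let $\lambda\downarrow0$, and let $\omega\in\mathbb R$ and $\sigma>0$ depend on $\lambda$ in such a way that $\sigma\to0$ and $\bar\rho(1/\sigma)=O(\lambda^{p/(p-2)})$. Define
\[
\mathcal R_\lambda(\zeta)=\frac{\sigma M(s)}{K(s)+\lambda},\qquad s=\ii\omega+\sigma\zeta .
\]
Then there is no open disc in $\mathbb H$ on which $\mathcal R_\lambda$ converges uniformly to a function $1/(\beta_1\zeta+\beta_2)$ with $\beta_1\ne0$.
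\end{lemma}
\begin{proof}
Since $\bar\rho$ decreases and $\bar\rho(t)\le C\bar\rho(2t)$, there is an integer $\mu\ge1$ such that $\bar\rho(k)/\bar\rho(1/\sigma)\le C(1+(\sigma k)^{-2\mu})$ for $k\ge1$. Let $\varepsilon>0$. By \eqref{H} and \eqref{quadratic}, there is $k_0$, independent of $\lambda$, with
\[
(\sigma k)^\mu|\theta_k(\lambda)|\le\varepsilon\big(1+(\sigma k)^\mu\big)\qquad(k\ge k_0).
\]
For each $k<k_0$, the value $\theta_k(\lambda)$ stays bounded as $\lambda\downarrow0$. Differentiating the series in \eqref{quadratic} gives, for fixed $\zeta\in\mathbb H$,
\[
\limsup_{\lambda\downarrow0}|\mathcal R_\lambda^{(\mu)}(\zeta)|
\le\limsup_{\lambda\downarrow0}\ \sigma\sum_{k\ge1}(\sigma k)^\mu|\theta_k(\lambda)|\ee^{-\sigma k\operatorname{Re}\zeta}
\le\varepsilon\int_0^\infty(1+t^\mu)\ee^{-t\operatorname{Re}\zeta}dt .
\]
Hence $\mathcal R_\lambda^{(\mu)}(\zeta)\to0$. Uniform convergence of holomorphic functions implies convergence of their derivatives, and the $\mu$-th derivative of $1/(\beta_1\zeta+\beta_2)$ does not vanish.
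\end{proof}

The next lemma says that a fast scheme has total inertia one, in the sense of Abel summation. Its second part uses a fact familiar from gain-margin arguments \cite{WCJG}: stability on a range of quadratics forces a transfer function to omit a ray.

\begin{lemma}\label{lem:critical}
Assume \eqref{H}. As $s\downarrow0$ along the real axis, $M(s)\to0$ and $\liminf M(s)/s>0$.
\end{lemma}
\begin{proof}
For the power problem, \eqref{decay} gives $\xi_k\to0$. It also gives $\sum|\gamma_k|<\infty$, because $(p-1)/(p-2)>1$. By \eqref{M}, $M(\lambda\zeta)\to M_0:=\sum_k\gamma_k/x_\circ$ as $\lambda\downarrow0$, locally uniformly in $\zeta\in\mathbb H$. Suppose $M_0\ne0$, and take $\omega=0$ and $\sigma=\lambda$. Then $\bar\rho(1/\sigma)\le\lambda^{p/(p-2)}$, and $\mathcal R_\lambda\to1/(\zeta+1/M_0)$ uniformly on a small disc away from the pole. This contradicts Lemma~\ref{lem:test}, so $M_0=0$.

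The function $\mathcal W=K/(K+\lambda_0)$ is holomorphic on $\mathbb H$. It is nonconstant, because $K\not\equiv0$ and $K(s)\to0$ as $s\downarrow0$. If $\mathcal W(s)=-t<0$, then $K(s)=-\lambda$ with $\lambda=\lambda_0t/(1+t)\in(0,\lambda_0)$. Then $M/(K+\lambda)$ has a pole at $s$, which is impossible. By the open mapping theorem, $\mathcal W$ omits $0$ as well.

Thus the principal root $\sqrt{\mathcal W}$ has positive real part on $\mathbb H$, and it is real on $(0,\infty)$. Harnack's inequality in the half-plane gives $\sqrt{\mathcal W(s)}\ge s\sqrt{\mathcal W(1)}$ for $0<s\le1$. Since $\mathcal W(s)\sim sM(s)/\lambda_0$ as $s\downarrow0$, the claim follows.
\end{proof}

The third lemma excludes schemes that damp slow oscillations too weakly.

\begin{lemma}\label{lem:resonance}
Assume \eqref{H}. As $\omega\downarrow0$, let $\sigma=\sigma(\omega)>0$ satisfy $\sigma=o(\omega)$ and $\bar\rho(1/\sigma)=O(\omega^{2p/(p-2)})$. Then there are no real numbers $M_1,M_2$ such that $M(s)/s\to M_1$ as $s\downarrow0$ and
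\begin{equation}\label{expansion}
K(s)=M_1s^2+\ii\omega\sigma\,(M_2+o(1)),\qquad s=\ii\omega+\sigma\zeta,
\end{equation}
locally uniformly in $\zeta\in\mathbb H$.
\end{lemma}
\begin{proof}
Suppose such numbers exist. Lemma~\ref{lem:critical} gives $M_1>0$. Take $\lambda=M_1\omega^2$. Since $s^2=-\omega^2+2\ii\omega\sigma\zeta+o(\omega\sigma)$,
\[
K(s)+\lambda=\ii\omega\sigma\,(2M_1\zeta+M_2+o(1)),\qquad M(s)=\ii M_1\omega\,(1+o(1)).
\]
So $\mathcal R_\lambda\to1/(2\zeta+M_2/M_1)$ uniformly on a small disc away from the pole. This contradicts Lemma~\ref{lem:test}.
\end{proof}

\subsubsection{Key Lemmas for the Upper Bound}
In this part $p\ge5/2$, Assumptions~\ref{a1}--\ref{a5} hold, and the iterates are those of PIAG-H. Constants depend only on $p$ and $L$. After a translation and a shift of $h$, we may assume $x^*=0$ and $\Phi^*=0$.

For a sequence $(X_k)$, write $\delta X_k=\ell(X_k-X_{k-1})$. Then $\delta u_k=q_k$. Define
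\begin{gather*}
e_k=\delta q_k,\qquad \bar e_k=\Big(\frac1\ell\sum_{i=0}^{\ell-1}\|e_{k-i}\|^2\Big)^{1/2},\qquad
w_k=\frac{u_k+z_k}2=u_k+q_k,\\
P_k=F(w_k)+\tfrac12h(u_k)+\tfrac12h(z_k).
\end{gather*}
Thus $\delta w_k=q_k+e_k$ and $\delta z_k=q_k+2e_k$. The identity
\begin{equation}\label{average}
u_k=u_{k-1}+\frac{z_k-u_{k-1}}{2\ell+1}
\end{equation}
shows that $u_k\in\operatorname{dom}h$. Convexity and smoothness give
\begin{equation}\label{sandwich}
0\le\Phi(w_k)\le P_k\le\tfrac12\big(\Phi(u_k)+\Phi(z_k)\big)\le P_k+\tfrac L2\|q_k\|^2 .
\end{equation}

We begin with a descent lemma. In its first inequality, the delays cost only second differences of $(u_k)$. This matters because \eqref{dynamics} has no friction term that could absorb first differences.

\begin{lemma}\label{lem:descent}
For $k\ge1$,
\begin{align}
\delta P_k&\le\ip{G_k}{q_k+e_k}+5L\big(\|e_k\|^2+\bar e_k^2\big),\label{descent1}\\
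P_k+\delta\Phi(u_k)&\le\ip{G_k}{z_k}+5L\big(\|q_k\|^2+\bar e_k^2\big).\label{descent2}
\end{align}
\end{lemma}
\begin{proof}
Fix $n$. The gradient of $f_n$ in $g_{k-1}$ is evaluated at $z_{k-j}$, where $1\le j=\tau_{k-1}^n+1\le\ell/2$. For $0\le i<\ell$ we have $\|q_k-q_{k-i}\|\le\bar e_k$. Therefore
\begin{equation}\label{lag}
z_k-z_{k-j}=\frac1\ell\sum_{i=0}^{j-1}(q_{k-i}+2e_{k-i})=\frac j\ell\,q_k+\varepsilon,\qquad\|\varepsilon\|\le3\bar e_k .
\end{equation}
With $t=1-j/\ell\in[\frac12,1)$, this gives
\[
z_{k-j}-w_k=t(q_k+e_k)-\varepsilon',\qquad\varepsilon'=te_k+\varepsilon,\qquad\|\varepsilon'\|^2\le10(\|e_k\|^2+\bar e_k^2).
\]
Put $\Gamma=\nabla f_n(z_{k-j})-\nabla f_n(w_k)$. Cocoercivity of $\nabla f_n$ yields
\[
t\ip{\Gamma}{q_k+e_k}\ge\|\Gamma\|^2/L_n-\|\Gamma\|\|\varepsilon'\|\ge-L_n\|\varepsilon'\|^2/4 .
\]
By convexity and $t\ge\frac12$,
\[
\delta f_n(w_k)\le\ip{\nabla f_n(w_k)}{q_k+e_k}\le\ip{\nabla f_n(z_{k-j})}{q_k+e_k}+5L_n(\|e_k\|^2+\bar e_k^2).
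\]
For the regularizer, $\delta h(z_k)\le\ip{h'_k}{q_k+2e_k}$. Also, by \eqref{average},
\[
\delta h(u_k)\le\frac{\ell}{2\ell+1}\big(h(z_k)-h(u_{k-1})\big)\le\ip{h'_k}{q_k}.
\]
Summing over $n$ and adding half of each inequality for $h$ proves \eqref{descent1}.

Smoothness and convexity give $f_n(z_k)\le f_n(0)+\ip{\nabla f_n(z_{k-j})}{z_k}+\frac{L_n}2\|z_k-z_{k-j}\|^2$, and $h(z_k)\le h(0)+\ip{h'_k}{z_k}$. Using \eqref{lag}, we get
\[
\Phi(z_k)\le\ip{G_k}{z_k}+5L(\|q_k\|^2+\bar e_k^2).
\]
By \eqref{average}, $\Phi(u_k)+2\delta\Phi(u_k)\le\Phi(z_k)$. Together with \eqref{sandwich}, this gives $P_k+\delta\Phi(u_k)\le\Phi(z_k)$, and \eqref{descent2} follows.
\end{proof}

An energy containing the entire history decays too slowly for our purpose. We therefore cut the history at an integer time $m\ge0$ and treat the older part as an external force. Let $\tilde q_j=q_j$ for $j>m$ and $\tilde q_j=0$ otherwise. For $k>m$, define
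\[
R_k=\sum_{i\ge1}c_i(q_k-\tilde q_{k-i}),\qquad D_k=\sum_{i\ge1}c_i\|q_k-\tilde q_{k-i}\|^2,\qquad\psi_k=\sum_{j=1}^mc_{k-j}q_j .
\]
Since $S\le1$, we have $\|R_k\|^2\le D_k$. Equation \eqref{dynamics} becomes
\begin{equation}\label{cut}
\kappa G_k=\psi_k-e_k-R_k .
\end{equation}
Let $\pi_j=\ell^{-1}\sum_{i>j}c_i$ for $j\ge0$. For every integer $j_0\ge0$,
\begin{equation}\label{tails}
\sum_{j\ge j_0}\pi_j\le\frac1\ell\sum_{i>j_0}ic_i\le\frac1\nu(1+j_0/\ell)^{-\nu}.
\end{equation}
For every sequence $(X_k)$ that vanishes at negative indices,
\begin{equation}\label{history}
\delta\Big(\sum_{j\ge0}\pi_jX_{k-j}\Big)=\sum_{i\ge1}c_i(X_k-X_{k-i}).
\end{equation}
For $k\ge m$, our Lyapunov function is $E_k=\kappa P_k+W_k+\frac18Z_k$, where
\[
W_k=\frac12\|q_k\|^2+\frac12\sum_{j\ge0}\pi_j\|\tilde q_{k-j}\|^2,\qquad
Z_k=\frac1\ell\sum_{i=0}^{\ell-1}\Big(1-\frac{i+1}\ell\Big)\|e_{k-i}\|^2\le\bar e_k^2 .
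\]

\begin{lemma}\label{lem:energy}
Let $\mathcal D_k=\|e_k\|^2+\bar e_k^2+D_k$. For $k>m$,
\[
\delta E_k\le\ip{\psi_k}{\delta w_k}-\tfrac1{16}\mathcal D_k .
\]
\end{lemma}
\begin{proof}
Apply \eqref{history} to $X_k=\|\tilde q_k\|^2$, and use $\frac12(\|a\|^2-\|b\|^2)=\ip{a-b}{a}-\frac12\|a-b\|^2$. This gives $\delta W_k\le\ip{e_k+R_k}{q_k}-\frac12D_k$. Also, $\delta Z_k=\|e_k\|^2-\bar e_k^2$. Since $5\kappa L=\frac1{16}$, \eqref{descent1} and \eqref{cut} yield
\[
\delta E_k\le\ip{\psi_k}{\delta w_k}-\tfrac{13}{16}\|e_k\|^2-\tfrac1{16}\bar e_k^2-\ip{R_k}{e_k}-\tfrac12D_k .
\]
Finally, $|\ip{R_k}{e_k}|\le\frac13D_k+\frac34\|e_k\|^2$.
\end{proof}

The quantity $V_k=\kappa P_k+\frac12\|q_k\|^2+\frac18Z_k$ does not depend on the cut, and $V_k\le E_k$. For $m=0$ we have $\psi_k=0$, so Lemma~\ref{lem:energy} gives $V_k\le\kappa\Phi(z_0)\le\kappa$. By \eqref{sandwich}, $w_k$ lies in the initial sublevel set, and hence $\|w_k\|^p\le V_k/\kappa$. Also $\|q_k\|\le\sqrt{2V_k}\le CV_k^{1/p}$. Therefore
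\begin{equation}\label{size}
\|u_k\|+\|w_k\|+\|z_k\|\le CV_k^{1/p}\le C,\qquad\Phi(u_k)+\Phi(z_k)\le CV_k .
\end{equation}
Put $U_m=\sup_{k\ge m}V_k$.

\begin{lemma}\label{lem:recursion}
Let $m\ge\ell$ and $\Lambda\ge1$ be integers. Write $T=m/\ell$, $U=U_m$, $A=U^{1/p}$ and $\Omega=U+Ac(T)$. Then
\[
U_{4m}\le C\left[\Big(\frac{\Lambda^{1+\nu}}{T\chi(\Lambda)}+\frac{\Lambda^2}{T^2}+\frac1{T^\nu}\Big)\Omega+\frac{A^2}{\Lambda^2}+Ac(T)\right].
\]
\end{lemma}
\begin{proof}
Cut the history at $m$. By \eqref{tails}, $E_k\le CU$ for $k\ge m$. Let $I=\{2m+1,\dots,4m\}$ and $I'=\{3m+1,\dots,4m\}$.

\emph{Step 1: the work done by the old history.}
We have $\psi_k=\ell\sum_{j=1}^mc_{k-j}(u_j-u_{j-1})$. Since $c$ is decreasing and convex, both $c_{k-j}$ and $c_{k-j}-c_{k+1-j}$ are nonnegative and nondecreasing in $j$. The $u_j$ are bounded by \eqref{size}, so Abel's inequality gives
\[
\|\psi_k\|\le C\ell c_{k-m},\qquad\|\psi_k-\psi_{k+1}\|\le C\ell(c_{k-m}-c_{k+1-m}).
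\]
It follows that
\begin{equation}\label{force}
\sup_{k>2m}\|\psi_k\|+\sum_{k>2m}\|\psi_k-\psi_{k+1}\|\le Cc(T).
\end{equation}
Sum the inequality of Lemma~\ref{lem:energy}, and apply summation by parts to $\sum\ip{\psi_k}{w_k-w_{k-1}}$. Since $\|w_k\|\le CA$ for $k\ge m$, we obtain
\begin{equation}\label{almost}
E_{k_2}+\frac1{16\ell}\sum_{k_1<k\le k_2}\mathcal D_k\le E_{k_1}+CAc(T)\qquad(2m\le k_1\le k_2).
\end{equation}
In particular,
\begin{equation}\label{dissipation}
\sum_{k\in I}\mathcal D_k\le C\ell\,\Omega .
\end{equation}

\emph{Step 2: the kinetic energy.}
Let $X_k=q_k$ for $k\in I$ and $X_k=0$ otherwise. Define
\[
\Delta(i)=\Big(\sum_{k\in\mathbb Z}\|X_k-X_{k-i}\|^2\Big)^{1/2},\qquad\Delta^*(j)=\max_{1\le i\le j}\Delta(i).
\]
At most $2i$ pairs $(k,k-i)$ have exactly one index in $I$, and each contributes at most $2U$ to $\Delta(i)^2$. By \eqref{tails} and \eqref{dissipation},
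\[
\sum_{i\ge1}c_i\Delta(i)^2\le\sum_{k\in I}D_k+4U\sum_{i\ge1}ic_i\le C\ell\,\Omega .
\]
The triangle inequality gives $\Delta(i)\le\Delta(i')+\Delta(i+i')$. For $i\le j$, square this and average over $j\le i'<2j$. The result is $\Delta^*(j)^2\le\frac4j\sum_{i=j}^{3j}\Delta(i)^2$. By \eqref{kernel}, $c_j\le Cc_i$ when $j\le i\le3j$. Also $\sum_{i/3\le j\le i}1/j\le3$. Exchanging the order of summation gives
\[
\sum_{j\ge1}c_j\Delta^*(j)^2\le C\ell\,\Omega .
\]
Let $B=\Lambda\ell$. Since $\Delta$ is subadditive, $\Delta^*(B)\le2(B/j)\Delta^*(j)$ for $j\le B$. By \eqref{kernel},
\[
\sum_{j=1}^B(j/B)^2c_j\ge\frac1{C\Lambda^2}\int_0^\Lambda t^2c(t)\,dt\ge\frac{\chi(\Lambda)}{C\Lambda^{1+\nu}} .
\]
Hence $\Delta^*(B)^2\le C\ell\,\Omega\Lambda^{1+\nu}/\chi(\Lambda)$. Now write
\[
X_k=\frac1B\sum_{i=1}^B(X_k-X_{k-i})+\frac1B\sum_{i=1}^BX_{k-i}.
\]
The squared norms of the first term sum over $k$ to at most $\Delta^*(B)^2$. The second term telescopes, because $q_j=\ell(u_j-u_{j-1})$, so its norm is at most $CA/\Lambda$. Therefore
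\[
\frac1m\sum_{k\in I}\|q_k\|^2\le C\Big(\frac{\Lambda^{1+\nu}}{T\chi(\Lambda)}\Omega+\frac{A^2}{\Lambda^2}\Big).
\]
If $k\in I'$ and $0\le j<m$, then $k-j\in I$. By \eqref{tails}, the terms of $W_k$ with $j\ge m$ contribute at most $CT^{-\nu}U$. Thus
\begin{equation}\label{kinetic}
\frac1m\sum_{k\in I'}W_k\le C\Big(\frac{\Lambda^{1+\nu}}{T\chi(\Lambda)}\Omega+\frac{A^2}{\Lambda^2}+\frac U{T^\nu}\Big).
\end{equation}

\emph{Step 3: the potential energy.}
Put $\Pi_k=q_k+\sum_{j\ge0}\pi_j\tilde q_{k-j}$. Then $\|\Pi_k\|^2\le CW_k$, and \eqref{history} gives $\delta\Pi_k=e_k+R_k$ for $k>m$. From \eqref{cut} and $z_k=u_{k-1}+\vartheta q_k$,
\[
\kappa\ip{G_k}{z_k}=\ip{\psi_k}{z_k}-\delta\ip{\Pi_k}{u_k}+\ip{\Pi_k}{q_k}-\vartheta\ip{e_k+R_k}{q_k}.
\]
Let $J_k=\ip{\Pi_k}{u_k}+\kappa\Phi(u_k)$. Insert the last identity into \eqref{descent2}, and use \eqref{force} and $Z_k\le\bar e_k^2$. For $k\in I'$ we get
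\[
E_k+\delta J_k\le C\big(Ac(T)+W_k+\mathcal D_k\big).
\]
The mean of $\delta J_k$ over $I'$ is $(J_{4m}-J_{3m})/T$. By \eqref{size}, its absolute value is at most
\[
C\,\frac{A\sqrt U+U}{T}\le C\Big(\frac{A^2}{\Lambda^2}+\frac{\Lambda^2}{T^2}U+\frac UT\Big).
\]
By \eqref{dissipation}, \eqref{kinetic} and $T^{-1}\le T^{-\nu}$, the mean of $E_k$ over $I'$ obeys the bound stated in the lemma. Finally, \eqref{almost} gives $U_{4m}\le\min_{k\in I'}E_k+CAc(T)$.
\end{proof}

\subsubsection{Main Results}
Recall that $\rho$ is defined in \eqref{rho}.

\begin{theorem}\label{thm:lower}
Let $p>2$, $L>0$ and $\tau\ge0$. For every stationary scheme \eqref{scheme}, the worst-case error under Assumptions~\ref{a1}--\ref{a5} satisfies
\[
\limsup_{k\to\infty}\ \E_k/\rho(k)>0 .
\]
\end{theorem}
\begin{proof}
Otherwise \eqref{H} holds with $\bar\rho=\rho$. Let $\xi_k$ and $\gamma_k$ belong to the power problem. By \eqref{M} and Lemma~\ref{lem:critical}, $\sum_k\gamma_k=0$. By \eqref{decay}, $\sum_kk|\gamma_k|<\infty$ in all three cases of \eqref{rho}. So $M(s)/s\to M_1:=-\sum_kk\gamma_k/x_\circ$ as $s\downarrow0$. We verify \eqref{expansion}, which contradicts Lemma~\ref{lem:resonance}.

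\emph{Case $2<p<5/2$.} Here $(p-1)/(p-2)>3$ and $1/(p-2)>2$. By \eqref{decay}, the sums $\sum k^2|\gamma_k|$ and $\sum|\xi_k|$ are finite. Hence \eqref{M} gives a real number $M_2$ with
\begin{equation}\label{taylor}
K(s)=M_1s^2-M_2s^3+o(|s|^3)\qquad(s\to0,\ s\in\mathbb H).
\end{equation}
Take $\sigma=\omega^2$. Then $\rho_0(1/\sigma)\le\omega^{2p/(p-2)}$, and $s^3=-\ii\omega\sigma(1+o(1))$ at $s=\ii\omega+\sigma\zeta$. So \eqref{taylor} implies \eqref{expansion}.

\emph{Case $p\ge5/2$.} Take $\sigma=\omega^{1+\nu}\chi(1/\omega)$. Then $\omega^2=o(\sigma)$ and $\sigma=o(\omega)$, and \eqref{balance} gives $\rho(1/\sigma)\asymp\omega^{2p/(p-2)}$. Let $s=\ii\omega+\sigma\zeta$ with $\zeta$ in a compact subset of $\mathbb H$. We have $|\ee^{-ks}-1+ks|\le C\min\{k^2\omega^2,k\omega\}$, and by \eqref{kernel},
\[
\sum_{k\ge1}c(k)\min\{k^2\omega^2,k\omega\}=O(\sigma).
\]
Each fixed term of this sum is $O(\omega^2)=o(\sigma)$, and $\gamma_k=o(c(k))$ by \eqref{decay}. Therefore
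\[
\hat\gamma(s)=x_\circ M_1s+o(\sigma).
\]

We claim that $\hat\xi(s)=o(\sigma/\omega^2)$. By \eqref{decay}, $\xi_k=O(k^{-r/p})$, and by \eqref{balance},
\[
\frac rp=(2+\nu)-\frac2{1+\nu}=\nu+\frac{2\nu}{1+\nu}.
\]
If $p=5/2$, then $r/p=2$, so $\hat\xi$ is bounded and the claim holds. If $p>5/2$, then $\xi_k=o(k^{-\beta})$ with $\beta=2\nu/(1+\nu)<1$. Hence $\hat\xi(s)=o(\sigma^{\beta-1})$, and $\sigma^{\beta-1}=\omega^{\nu-1}=\sigma/\omega^2$.

Thus $\tilde s\hat\xi(s)=o(\sigma/\omega)$. Also $\tilde s/s=1+O(\omega)=1+o(\sigma/\omega)$. Substituting into \eqref{M} gives $K(s)=M_1s^2+o(\omega\sigma)$, which is \eqref{expansion} with $M_2=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p\ge5/2$, and suppose that Assumptions~\ref{a1}--\ref{a5} hold. There is a constant $C$, depending only on $p$ and $L$, such that PIAG-H satisfies
\[
\Phi(z_k)-\Phi^*+\|z_k-x^*\|^p\le C\,\rho\Big(\frac k{\tau+1}\Big)\qquad(k\ge0).
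\]
\end{theorem}
\begin{proof}
Let $C_1$ be the constant in Lemma~\ref{lem:recursion}, and choose $C_2$ with $\rho(t)\le C_2\rho(4t)$ for all $t\ge0$. Fix $\varepsilon\in(0,\frac12]$ with $3C_1C_2\varepsilon\le\frac12$. Apply Lemma~\ref{lem:recursion} with
\[
\Lambda=\big\lceil\varepsilon\rho(T)^{-(p-2)/(2p)}\big\rceil=\big\lceil\varepsilon(1+T)^{1/(1+\nu)}\chi(T)^{1/2}\big\rceil .
\]
As $T\to\infty$, we have $\Lambda/T\to0$. The ratio $\Lambda^{1+\nu}/(T\chi(\Lambda))$ tends to $\varepsilon^{1+\nu}$ if $p>5/2$, and to $2^{1/4}\varepsilon^2$ if $p=5/2$. So there is an integer $T_0=T_0(p,L)\ge1$ such that the factor in parentheses before $\Omega$ is at most $2\varepsilon$ for $T\ge T_0$. Using $c=\rho^{1-1/p}$ and then Young's inequality,
\[
U_{4m}\le C_1\Big[2\varepsilon U_m+\varepsilon^{-2}U_m^{2/p}\rho(T)^{1-2/p}+2U_m^{1/p}\rho(T)^{1-1/p}\Big]\le3C_1\varepsilon U_m+C\rho(T).
\]
Hence
\[
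\frac{U_{4m}}{\rho(4T)}\le\frac12\,\frac{U_m}{\rho(T)}+C .
\]
Since $U_m\le\kappa$, the ratio $U_m/\rho(m/\ell)$ is at most $C$ along $m=4^jT_0\ell$, $j\ge0$. As $U_m$ is nonincreasing, it follows that $U_k\le C\rho(k/\ell)$ for all $k\ge0$. The theorem follows from \eqref{size} and $\ell=2(\tau+1)$.
\end{proof}

Theorem~\ref{thm:upper} uses both infinite memory and a unique minimizer. If either is dropped, the whole gain over $\rho_0$ is lost.

\begin{theorem}\label{thm:needed}
Let $p>2$, $L>0$ and $\tau\ge0$.
\begin{enumerate}[(i)]
\item Every stationary scheme with finite memory satisfies $\limsup_k\E_k/\rho_0(k)>0$.
\item Every stationary scheme satisfies $\limsup_k\Es_k/\rho_0(k)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
If either claim fails for a scheme, then \eqref{H} holds with $\bar\rho=\rho_0$. Lemma~\ref{lem:critical} then gives $M(s)\to0$ as $s\downarrow0$.

(i) Here $M$ is a rational function of $\ee^{-s}$, so it is holomorphic at $0$ and vanishes there. Thus \eqref{taylor} holds with $M_1=M'(0)$. As before, the choice $\sigma=\omega^2$ contradicts Lemma~\ref{lem:resonance}.

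(ii) For $0<R<\infty$, let $\phi_R(x)=\phi_0(\dist(x,[-R,0]))$ and $z_0=x_\circ$. This problem satisfies Assumptions~\ref{a1}--\ref{a4}. Its iterates $\xi_k^R$ are bounded, and its gradients satisfy $|\gamma_k^R|\le p(\Es_{k+1})^{1-1/p}$. The right-hand side has a summable tail and does not depend on $R$. Letting $s\downarrow0$ in \eqref{transfer} gives
\begin{equation}\label{impulse}
\sum_{k\ge0}\gamma_k^R=0 .
\end{equation}
The first gradient $\gamma_0^R=\gamma_0>0$ does not depend on $R$. Choose $k_0$ such that $\sum_{k>k_0}|\gamma_k^R|<\gamma_0$ for all $R$. For large $R$, the iterates $\xi_0^R,\dots,\xi_{k_0}^R$ coincide with those for the function $\phi_0(\max\{x,0\})$, whose derivative is nonnegative. So $\sum_{k\le k_0}\gamma_k^R\ge\gamma_0$, which contradicts \eqref{impulse}.
\end{proof}

\begin{remark}
The lower bounds are not caused by the proximal step. All the test functions have $L$-Lipschitz derivatives, so we may instead take $F=\phi$, $h=0$, zero delays and $\xi_k=x_k$. Then \eqref{transfer} holds with $M$ divided by $\ee^{-s}(1+\tilde s\sum_ib_i\ee^{-si})$, and the proofs are otherwise unchanged. Thus Theorems~\ref{thm:lower} and~\ref{thm:needed} also hold for smooth scalar problems without delay, with the error measured at $x_k$.
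\end{remark}

It remains to attain $\rho_0$. The next proof is the standard \L ojasiewicz argument \cite{AB,JM}, adapted to iPIAG and made uniform in $\tau$.

\begin{proposition}\label{prop:ipiag}
Let $p>2$ and $\eta_1,\eta_2\ge0$ with $\eta:=\eta_1+\eta_2<1$. Then iPIAG with $\alpha=\frac{1-\eta}{4L(\tau+1)}$ satisfies $\Es_k\le C\rho_0(k/(\tau+1))$, where $C$ depends only on $p$, $L$ and $\eta$.
\end{proposition}
\begin{proof}
Assume $\Phi^*=0$ and keep $\ell=2(\tau+1)$. Put $\theta=\eta_1\eta_2\le\eta/4$ and $v'_k=v_k-v_{k-1}$. Then
\[
-\alpha G_k=(1-\eta)v_k+\eta v'_k-\theta v'_{k-1}.
\]
Let $Q_k=\frac\eta2\|v_k\|^2-\frac\theta2\|v_{k-1}\|^2+\theta\|v'_k\|^2$. It is nonnegative, because $\|v_{k-1}\|^2\le2\|v_k\|^2+2\|v'_k\|^2$. We have
\begin{align*}
2\ip{v'_k}{v_k}&=\|v_k\|^2-\|v_{k-1}\|^2+\|v'_k\|^2,\\
2\ip{v'_{k-1}}{v_k}&\le\|v_{k-1}\|^2-\|v_{k-2}\|^2+2\|v'_{k-1}\|^2+\|v'_k\|^2 .
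\end{align*}
Since $\eta-\theta\ge2\theta$, these give
\[
-\alpha\ip{G_k}{v_k}\ge(1-\eta)\|v_k\|^2+Q_k-Q_{k-1}.
\]
Let $\bar v_k^2=\ell^{-1}\sum_{i=0}^{\ell-1}\|v_{k-i}\|^2$ and $G'_k=\nabla F(z_k)+h'_k\in\partial\Phi(z_k)$. Since $\tau+1\le\ell-1$,
\[
\alpha\|G'_k-G_k\|\le\alpha L\sum_{i=0}^{\tau+1}\|v_{k-i}\|\le\tfrac{1-\eta}2\,\bar v_k .
\]
Define
\[
\Psi_k=\Phi(z_k)+\frac1\alpha\Big(Q_k+\frac{1-\eta}2\sum_{i=0}^{\ell-1}\Big(1-\frac{i+1}\ell\Big)\|v_{k-i}\|^2\Big).
\]
The inequality $\Phi(z_k)-\Phi(z_{k-1})\le\ip{G'_k}{v_k}$ and the two estimates above yield
\[
\Psi_k-\Psi_{k-1}\le-\frac{1-\eta}{4\alpha}\big(\|v_k\|^2+\bar v_k^2\big).
\]
In particular, $\Phi(z_k)\le\Psi_k\le\Phi(z_0)\le1$.

For $k\ge3$, put $H_k=\ell^2(\|v_k\|^2+\|v_{k-1}\|^2+\|v_{k-2}\|^2+\bar v_k^2)$. Then $H_k\le C\ell(\Psi_{k-3}-\Psi_k)$. Convexity and growth give $\Phi(z_k)\le\|G'_k\|\Phi(z_k)^{1/p}$, so $\Phi(z_k)^{2-2/p}\le\|G'_k\|^2\le CH_k$. Also $\Psi_k-\Phi(z_k)\le\min\{1,CH_k\}$. With $\beta=1-2/p$, we conclude that
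\[
\Psi_k^{1+\beta}\le C\ell(\Psi_{k-3}-\Psi_k).
\]
Suppose $\Psi_k>0$. If $\Psi_k\le\Psi_{k-3}/2$, then $\Psi_k^{-\beta}-\Psi_{k-3}^{-\beta}\ge2^\beta-1$. Otherwise this difference is at least $\beta\Psi_{k-3}^{-1-\beta}(\Psi_{k-3}-\Psi_k)\ge1/(C\ell)$. Summing gives $\Psi_k^{-\beta}\ge1+\lfloor k/3\rfloor/(C\ell)$, which proves the claim.
\end{proof}

Call a rate \emph{optimal} for a family of schemes if some member guarantees that order for all $k$, and no member guarantees a little-$o$ of it. The results above combine as follows.

\begin{corollary}
Let $p>2$, $L>0$ and $\tau\ge0$.
\begin{enumerate}[(i)]
\item Under Assumptions~\ref{a1}--\ref{a5}, the rate $\rho$ is optimal for stationary schemes. In particular, a stationary scheme with $\E_k=o(k^{-p/(p-2)})$ exists if and only if $p\ge5/2$.
\item Under Assumptions~\ref{a1}--\ref{a5}, the rate $k^{-p/(p-2)}$ is optimal for iPIAG and for stationary schemes with finite memory.
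\item Under Assumptions~\ref{a1}--\ref{a4}, the rate $k^{-p/(p-2)}$ is optimal for all stationary schemes.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}
\subsection{Values of the Rates}
The table lists the rates for problems with a unique minimizer. The first two rows are the optimal rates proved above. The last row is the known rate of restarted methods without delay \cite{NN,RdA}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
&$p=9/4$&$p=5/2$&$p=3$&$p=4$\\\hline
PIAG, iPIAG&$k^{-9}$&$k^{-5}$&$k^{-3}$&$k^{-2}$\\
All stationary schemes&$k^{-9}$&$k^{-5}(\log k)^{-5/4}$&$k^{-3(1+\sqrt{17})/4}$&$k^{-2(1+\sqrt{13})/3}$\\
Restarted acceleration&$k^{-18}$&$k^{-10}$&$k^{-6}$&$k^{-4}$
\end{tabular}
\end{center}
The two irrational exponents are approximately $3.84$ and $3.07$.

\subsection{Dependence on the Delay}
The time unit $\tau+1$ in Theorem~\ref{thm:upper} and Proposition~\ref{prop:ipiag} cannot be replaced by $o(\tau)$. To see this, take $h=0$, $F(x)=\lambda x^2/2$, $z_0=(\lambda/2)^{1/(p-2)}$ and delays $\min\{k,\tau\}$. Then $g_k=\lambda z_0$ for $k\le\tau$. So every stationary scheme has $z_{\tau+1}=(1-t\lambda)z_0$ for some $t$ independent of $\lambda$. Since $2(1-t\lambda_0/2)-(1-t\lambda_0)=1$, one of the choices $\lambda\in\{\lambda_0/2,\lambda_0\}$ gives $|1-t\lambda|\ge1/3$. Hence
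\[
\E_{\tau+1}\ge\tfrac19(\lambda_0/4)^{p/(p-2)}\qquad\text{for every }\tau .
\]

\section{Conclusion}\label{sec:conclusion}
Under growth of order $p>2$, no tuning of iPIAG improves the order $k^{-p/(p-2)}$ of PIAG. Constant inertia improves it precisely when $p\ge5/2$, provided the minimizer is unique and infinite memory is allowed. The optimal rate is then \eqref{rho}, which stays polynomially slower than that of restarted methods.

These are worst-case statements about the last iterate. The lower bounds hold along a subsequence of iterations, and the hard problem may depend on the iteration. Theorem~\ref{thm:needed}(ii) uses arbitrarily long solution intervals, so we have not determined the optimal rate for solution sets of a prescribed positive diameter. Finally, PIAG-H must know $p$, $L$ and $\tau$, and it stores its entire history. Its purpose here is to show that the lower bound is attained.

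\end{document}
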